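# A SHORT PROOF OF THE LOWER ESTIMATE FOR INTEGRAL-UNIFORM NORMS OF RANDOM POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Grigoriev's lower estimate for the integral-uniform norm of a random polynomial. The estimate concerns normalized systems that are bounded in $L_3$ and satisfy a weak Bessel inequality, with independent normalized mean zero coefficients whose third moments are bounded. No form of the central limit theorem is used: we estimate the mean of one convex functional by Jensen's inequality and its variance by the Efron–Stein inequality. The argument needs only $L_1$ versions of the assumptions on the system.

## 1. INTRODUCTION

We consider random polynomials

$$F(\omega,x)=\sum_{i=1}^n a_i\xi_i(\omega)f_i(x), \tag{1}$$

where the $a_i$ are numbers, not all zero, the $\xi_i$ are independent random variables on $(\Omega,\mathsf P)$, and the $f_i$ are functions on a probability space $(X,\mu)$. Norms of $F$ are always taken in the variable $x$.

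Salem and Zygmund [11] showed that a trigonometric polynomial of order $n$ with random signs as coefficients has expected uniform norm of order $\sqrt{n\log n}$. Kashin and Tzafriri [7], [8] extended the lower bound to orthonormal systems bounded in $L_3$. They also introduced the *integral-uniform norm*

$$\|f\|_{m,\infty}:=\int_{X^m}\max_{1\le j\le m}|f(x_j)|\,d\mu(x_1)\dots d\mu(x_m), \tag{2}$$

which lies between $\|f\|_1$ and $\|f\|_\infty$. If $\lambda_f(s):=\mu\{|f|>s\}$, then the maximum in (2) exceeds $s$ on a set of measure $1-(1-\lambda_f(s))^m$. Hence

$$\|f\|_{m,\infty}=\int_0^\infty\big(1-(1-\lambda_f(s))^m\big)\,ds. \tag{3}$$

Grigoriev [3, Theorem 1] obtained a lower estimate for $\|F\|_{m,\infty}$ for every $m$; it is stated in Section 2. His proof follows the method of Kashin and Tzafriri. It uses a change of density, the choice of a net, the one- and two-dimensional central limit theorems with error terms, and a comparison of bivariate normal integrals. In [4] the method is organized into lemmas, with the same central limit theorem at its core. For the expected maximum of a Gaussian process there is also a geometric approach due to Kashin [6].

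We work instead with the single random variable

$$Y=\int_X(|F|-t)_+\,d\mu ,$$

where the level $t$ is not random. Convexity bounds $\mathsf EY$ from below in terms of a scalar Rademacher sum. It also bounds the variance of $Y$ in terms of the Fourier coefficients of one bounded function. Chebyshev's inequality then finishes the proof, and the joint distribution of $F$ at two points never enters.

The ingredients are classical. The second moment method for an integral functional of $F$ goes back to [11]. The tail estimate in Step 2 is the usual Paley–Zygmund argument applied to an exponential. Step 3 adapts the standard proof of the convex Poincaré inequality (see [2, Ch. 3]). A related comparison of $L_1$-valued sums with scalar Rademacher sums is [1, Theorem 1.3], which produces one suitable choice of signs; see also [10].

Section 2 contains the theorem and its complete proof. Section 3 gives two further consequences of the argument, which that proof does not use.

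## 2. THE LOWER ESTIMATE FOR THE INTEGRAL-UNIFORM NORM

For the coefficients in (1) and an integer $m\ge1$ put

$$R:=\frac{\big(\sum|a_i|^2\big)^2}{\sum|a_i|^4},\qquad P:=\min(m,R)+1. \tag{4}$$

Let $M\ge1$ and $p\in[0,1/2)$. The assumptions of [3] are the following.

**(a)** $\|f_i\|_2=1$ and $\|f_i\|_3\le M$ for all $i$.

**(b)** $\|\sum c_if_i\|_2\le MR^p\big(\sum|c_i|^2\big)^{1/2}$ for all scalars $c_i$.

**(c)** The $\xi_i$ are independent, $\mathsf E\xi_i=0$, $\mathsf E|\xi_i|^2=1$ and $\mathsf E|\xi_i|^3\le M^3$.

The theorem of Kashin and Tzafriri treats the uniform norm and $p=0$. Since $\|h\|_1\le\|h\|_2$ and $\|h\|_2^2\le\|h\|_1^{1/2}\|h\|_3^{3/2}$, conditions (a) and (b) imply

**(a₁)** $M^{-3}\le\|f_i\|_1\le1$ for all $i$;

**(b₁)** $\|\sum c_if_i\|_1\le MR^p\big(\sum|c_i|^2\big)^{1/2}$ for all scalars $c_i$.

In the same way, (c) implies $\mathsf E|\xi_i|\ge M^{-3}$.

**Theorem 1.** *Let $\{\xi_i\}_1^n$ satisfy* (c), *and let $\{f_i\}_1^n$ satisfy* (a) *and* (b), *or merely* (a₁) *and* (b₁). *For every $q\in(0,(1-2p)/3)$ there are positive constants $C_j=C_j(M,p,q)$, $j=1,2,3$, such that for all $m\ge1$*

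$$\mathsf P\Big\{\|F\|_{m,\infty}\le C_1\Big(\sum|a_i|^2\log P\Big)^{1/2}\Big\}\le\frac{C_2}{P^{q}}, \tag{5}$$

$$\mathsf E\|F\|_{m,\infty}\ge C_3\Big(\sum|a_i|^2\log P\Big)^{1/2}. \tag{6}$$

The choice $q=(1-2p)/4$ gives Theorem 1 of [3], with an exponent depending only on $p$ and constants depending only on $p$ and $M$. We write the proof for real scalars. The Remark after it covers complex ones.

**Proof of Theorem 1.**

**Step 1. Reduction to a convex functional.** By homogeneity we may assume that $\sum a_i^2=1$. Then $\sum a_i^4=1/R$, so that

$$|a_i|\le R^{-1/4},\qquad \sum|a_i|^3\le R^{-1/2},\qquad 2\le P\le2\min(m,R). \tag{7}$$

For a level $t>0$, to be chosen in Step 2, define

$$\Phi(s):=(|s|-t)_+,\qquad Y:=\int_X\Phi(F)\,d\mu=\int_t^\infty\lambda_F(s)\,ds.$$

The integrand in (3) is at least $1-e^{-m\lambda_f(s)}\ge\frac12\min(1,m\lambda_f(s))$. If $m\lambda_F(t)\ge1$, integrate this bound over $[0,t]$. Otherwise integrate it over $[t,\infty)$. In either case

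$$\|F\|_{m,\infty}\ge\tfrac12\min(t,mY). \tag{8}$$

**Step 2. The mean of $Y$.** Let $\{\xi_i'\}$ be an independent copy of $\{\xi_i\}$, let $F'$ be the corresponding polynomial, and let $\{r_i\}$ be independent random signs, independent of both sequences. The function $\Phi$ is even and convex, and the variables $\xi_i-\xi_i'$ are independent and symmetric. So for every $x$

$$\mathsf E\,\Phi(F(x))\ge\mathsf E\,\Phi\Big(\frac{F(x)-F'(x)}2\Big)=\mathsf E\,\Phi\Big(\frac12\sum r_i\,\big|a_i(\xi_i-\xi_i')f_i(x)\big|\Big).$$

Integrate over $x$ and, with the signs fixed, apply Jensen's inequality in $(\xi,\xi',x)$. This gives

$$\mathsf EY\ge\mathsf E\,\Phi(Z)\ge t\,\mathsf P\{Z>2t\},\qquad Z:=\sum b_ir_i,\quad b_i:=\tfrac12|a_i|\,\|f_i\|_1\,\mathsf E|\xi_i-\xi_i'|. \tag{9}$$

We have $M^{-3}\le\mathsf E|\xi_i|\le\mathsf E|\xi_i-\xi_i'|\le2$. Together with (a₁) this shows that $b_i\le|a_i|$ and that $\sigma^2:=\sum b_i^2$ lies in $[M^{-12}/4,\,1]$. Set

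$$\gamma:=\frac14\Big(\frac{1-2p}3-q\Big),\qquad u:=\sqrt{\gamma\log P},\qquad t:=\frac{u\sigma^2}8 .$$

Since $u^2\le\log(1+R)\le\sqrt R$, it follows from (7) that $ub_i\le1$. Recall that $\cosh s\ge1+s^2/2\ge e^{s^2/3}$ for $|s|\le1$, and that $\cosh s\le e^{s^2/2}$ for all $s$. By the Cauchy–Schwarz inequality,

$$e^{u^2\sigma^2/3}\le\mathsf Ee^{uZ}\le e^{2ut}+\big(\mathsf Ee^{2uZ}\big)^{1/2}\mathsf P\{Z>2t\}^{1/2}\le e^{u^2\sigma^2/4}+P^{\gamma}\,\mathsf P\{Z>2t\}^{1/2}.$$

As $e^{v/3}-e^{v/4}\ge v/12$ for $v\ge0$, we get $\mathsf P\{Z>2t\}\ge(u^2\sigma^2/12)^2P^{-2\gamma}$. Therefore

$$\mathsf EY\ge\kappa\,t\,P^{-2\gamma},\qquad\text{where}\quad\kappa:=\Big(\frac{\gamma\log2}{48M^{12}}\Big)^2<1. \tag{10}$$

**Step 3. The variance of $Y$.** We use the Efron–Stein inequality in the following form (see [2, Theorem 3.1]).

**Proposition 1.** *Let $Y$ be a square integrable function of independent variables $\xi_1,\dots,\xi_n$, and let $Y_i$ be obtained from $Y$ by replacing $\xi_i$ with an independent copy $\xi_i'$. Then*

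$$\operatorname{Var}Y\le\frac12\sum\mathsf E(Y-Y_i)^2=\sum\mathsf E(Y-Y_i)_+^2.$$

Our $Y$ is square integrable because $0\le Y\le\sum|a_i\xi_i|$. For each $\omega$ put

$$g:=\operatorname{sign}F\cdot\chi_{\{|F|>t\}},\qquad d_i:=\int_Xgf_i\,d\mu .$$

By convexity, $\Phi(F)-\Phi(w)\le g\cdot(F-w)$ for every real $w$. Regarding $Y$ as a function of $\xi=(\xi_i)$ and integrating over $X$, we obtain

$$Y(\xi)-Y(z)\le\sum a_id_i(\xi_i-z_i),\qquad z\in\mathbb R^n. \tag{11}$$

Since $|g|\le1$, condition (a₁) gives $|d_i|\le1$, and (b₁) gives

$$\sum d_i^2=\int_X g\sum d_if_i\,d\mu\le MR^p\Big(\sum d_i^2\Big)^{1/2}.$$

Thus, for every $\omega$,

$$\sum d_i^6\le\sum d_i^4\le\sum d_i^2\le M^2R^{2p}. \tag{12}$$

Now apply Proposition 1, then (11) with one coordinate changed, and then Hölder's inequality. By (7), (12) and $\mathsf E|\xi_i-\xi_i'|^3\le8M^3$,

$$\begin{aligned}\operatorname{Var}Y&\le\mathsf E\sum a_i^2(\xi_i-\xi_i')^2d_i^2\le\Big(\mathsf E\sum|a_i|^3|\xi_i-\xi_i'|^3\Big)^{2/3}\Big(\mathsf E\sum d_i^6\Big)^{1/3}\\&\le4M^{8/3}R^{-(1-2p)/3}.\end{aligned} \tag{13}$$

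**Step 4. Conclusion.** We have $t\ge\sqrt{\gamma\log P}/(32M^{12})$ and $R\ge P/2\ge1$. So Chebyshev's inequality, (10) and (13) yield

$$\mathsf P\{Y<\tfrac12\mathsf EY\}\le\frac{16M^{8/3}}{\kappa^2t^2}\,P^{4\gamma}R^{-(1-2p)/3}\le C_2P^{-q}.$$

Outside this event $mY\ge\frac14\kappa tP^{1-2\gamma}\ge\frac14\kappa t$, and (8) gives $\|F\|_{m,\infty}\ge\kappa t/8$. This proves (5) with any positive $C_1<\kappa\sqrt\gamma/(256M^{12})$.

If $C_2P^{-q}\le1/2$, then (6) follows from (5). Otherwise $P<(2C_2)^{1/q}$, and (6) follows from (10), since $\|F\|_{m,\infty}\ge\|F\|_1\ge Y$. ∎

**Remark.** For complex $a_i$, $\xi_i$, $f_i$ two changes are needed.

In Step 2 use $\Phi(w)\ge\Phi(\operatorname{Re}\zeta w)$ with $w=(F(x)-F'(x))/2$, where $\zeta$ is uniformly distributed on the unit circle, and include $\zeta$ in Jensen's inequality. This multiplies each $b_i$ by $2/\pi$ and affects only the constants.

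In Step 3 take $g=\overline F/|F|$ on $\{|F|>t\}$ and $g=0$ elsewhere. Then (11) holds with the real part on the right. Applying (b₁) with $c_i=\overline{d_i}$ gives (12) for the moduli $|d_i|$.

## 3. TWO FURTHER CONSEQUENCES

In this section the scalars are real. In [4, Theorem 1] Grigoriev proved the next statement for $p<1/12$, with some exponent $q=q(p)>0$, and suggested that the restriction on $p$ could be relaxed. The system $f_i\equiv1$ shows that $p=1/2$ cannot be allowed.

**Corollary 1.** *Let $0\le p<1/2$ and $0<q<(1-2p)/6$. Suppose that $\{\xi_i\}_1^n$ satisfy* (c), *that $\|f_i\|_1=1$, and that $\|\sum\theta_if_i\|_1\le Mn^{1/2+p}$ for all signs $\theta_i=\pm1$. Then for $1\le m\le n$*

$$\mathsf P\Big\{\Big\|\sum\xi_if_i\Big\|_{m,\infty}\le C_1\sqrt{n\log(m+1)}\Big\}\le C_2m^{-q},\qquad\mathsf E\Big\|\sum\xi_if_i\Big\|_{m,\infty}\ge C_3\sqrt{n\log(m+1)},$$

*where the positive constants $C_j$ depend only on $M,p,q$.*

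**Proof.** We check (b₁) by duality; this is the $L_1$ case of the geometrical lemma in [3]. Given scalars $c_i$, let $g=\operatorname{sign}\sum c_if_i$ and $d_i=\int gf_i\,d\mu$. Choose signs with $\theta_id_i=|d_i|$. Since $|d_i|\le1$,

$$\sum d_i^2\le\sum|d_i|=\int_X g\sum\theta_if_i\,d\mu\le Mn^{1/2+p}.$$

Hence $\|\sum c_if_i\|_1=\sum c_id_i\le M^{1/2}n^{1/4+p/2}(\sum c_i^2)^{1/2}$. Apply Theorem 1 with $a_i\equiv1$, $R=n$, and $1/4+p/2$ in place of $p$. ∎

It is remarked in [4] that, under (a)–(c), every $q<(1-2p)/2$ is admissible in (5). If Proposition 1 is replaced by a deeper concentration inequality, our argument gives every $q>0$ and needs no third moments.

**Theorem 2.** *Let $\{f_i\}_1^n$ satisfy* (a₁) *and* (b₁). *Let the $\xi_i$ be independent, with $\mathsf E\xi_i=0$, $\mathsf E\xi_i^2=1$ and $\mathsf E|\xi_i|\ge M^{-3}$. Then for $0<\beta<1/2-p$ the estimate* (5) *holds with $C_2\exp(-cR^\beta)$ on the right. The positive constants $C_1,C_2,c$ depend only on $M,p,\beta$.*

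We use two known results.

- *Hoeffding's inequality* [5]. If the $\eta_i$ are independent with values in $[0,1]$, and $w_i\ge0$, $s>0$, then $\mathsf P\{\sum w_i(\mathsf E\eta_i-\eta_i)\ge s\}\le\exp(-2s^2/\sum w_i^2)$.
- *Talagrand's inequality* ([12]; see also [9]). If the $\eta_i$ are independent with $|\eta_i|\le L$, and $G$ is convex and $\ell$-Lipschitz for the Euclidean norm, then $\mathsf P\{|G(\eta)-\mathsf EG(\eta)|\ge s\}\le K\exp(-s^2/(KL^2\ell^2))$ for $s>0$, with an absolute constant $K$.

**Proof of Theorem 2.** Again let $\sum a_i^2=1$. Put $L:=4M^3$ and $I:=\{i:|\xi_i|\le L\}$. Each index belongs to $I$ with probability at least $15/16$. By Hoeffding's inequality, $\sum_{i\in I}a_i^2\ge1/2$ outside an event of probability at most $e^{-R/3}$.

Condition on such a set $I$ and on the values $\xi_i$, $i\notin I$. The remaining variables are still independent, and their second moments are at most $1$. For $i\in I$ the conditional mean of $|\xi_i-\xi_i'|$, where the copy has the same conditional law, is at least the unconditional quantity

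$$\mathsf E\big(|\xi_i-\xi_i'|\,\chi_{\{|\xi_i|\le L,\ |\xi_i'|\le L\}}\big)\ge M^{-3}-\sqrt2\,(2/L^2)^{1/2}=\tfrac12M^{-3}.$$

Inequality (9) used only independence, so it holds for the conditional law. Now $b_i=0$ for $i\notin I$, $b_i\le|a_i|$ for all $i$, and $\sigma^2\ge M^{-12}/32$. Repeat the rest of Step 2 with $\gamma:=(1/2-p-\beta)/4$. We obtain (10) for the conditional mean, with a smaller $\kappa=\kappa(M,\gamma)$ and with $t\ge\sqrt{\gamma\log P}/(256M^{12})$.

The function $Y$ is convex, and by (12)

$$\sum a_i^2d_i^2\le R^{-1/2}\Big(\sum d_i^4\Big)^{1/2}\le MR^{p-1/2}.$$

So (11) shows that $Y$ is $\ell$-Lipschitz with $\ell^2=MR^{p-1/2}$. By Talagrand's inequality, the conditional probability that $Y$ falls below half of its conditional mean is at most

$$K\exp\big(-c'P^{-4\gamma}R^{1/2-p}\big)\le K\exp(-cR^\beta).$$

Outside this event $\|F\|_{m,\infty}\ge\kappa t/8$, as in Step 4. Averaging over the conditioning and adding $e^{-R/3}$ completes the proof. ∎
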